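\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{On Continuous-Time Gaussian Feedback Channels Sampled at Times Unknown to the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling theorem of Liu and Han shows that, for a fixed regular encoder on a fixed time interval, every sufficiently fine sampling of a white Gaussian feedback channel retains almost all of its mutual information. We ask what \emph{rate} one code can sustain when it must serve a whole family of sampling grids. The sender has power $P$ and observes the unsampled output without noise or delay. The decoder sees only the samples, and it knows the sampling times while the sender does not.

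For evenly spaced samples with period $\delta$ and unknown phase, we determine the capacity exactly, by a water-filling formula with a nonlinear cost. We do the same when the phase takes one of $m$ equally spaced values. For the family of all grids with stepsize at most $\delta$, we obtain bounds that match asymptotically. The loss from the unsampled capacity $P/2$ is always at most $\pi^2P^3\delta^2/288$, and this constant is sharp as $P\delta\to0$. As $P\delta\to\infty$ the capacity is $\delta^{-1}(\log(P\delta)+O(1))$, which has twice the pre-log of the discrete-time Gaussian channel with the same sampling period.
\end{abstract}

\section{Introduction}

The continuous-time white Gaussian channel, which goes back to Shannon~\cite{sh48}, can be written in the presence of feedback as
\begin{equation}\label{channel}
Y(t)=\int_0^tX(s,M,Y_0^s)\,ds+B(t),\qquad t\in[0,T],
\end{equation}
where $M$ is the message, $X$ is an input of average power at most $P$, and $B$ is a standard Brownian motion independent of $M$. Its capacity is $P/2$ nats per unit time, whether or not the feedback is used~\cite{kzz71,ih93}. Suppose that the decoder records $Y$ only at the multiples of $\delta$. If nothing is fed back, or if only these samples are, the result is a discrete-time Gaussian channel with capacity
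\begin{equation}\label{shannon}
\frac1{2\delta}\log(1+P\delta)=\frac P2-\frac{P^2\delta}4+O(P^3\delta^2).
\end{equation}

When the whole output is fed back, the sender can react to the noise between two samples, and this reduction is no longer available. Liu and Han~\cite{lh17} proved a sampling theorem for this situation. Under Lipschitz and growth conditions on the encoder,
\begin{equation}\label{LH}
I(M;Y(\Delta_n))\to I(M;Y_0^T)
\end{equation}
for every sequence of grids $\Delta_n$ on $[0,T]$ whose stepsizes tend to zero. Han and Shamai~\cite{hs22} later gave quantitative versions of (\ref{LH}) under regularity conditions on the input.

The encoder in (\ref{LH}) is chosen before the grid and knows nothing about it. However, $T$ is fixed in (\ref{LH}), whereas reliable communication requires $T\to\infty$ at a fixed stepsize. The order of these limits matters. For example, the Schalkwijk--Kailath scheme has information rate $P/2$ before sampling and information rate zero after sampling with any period (Remark~\ref{rem-SK}). This leads to the following question:
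\begin{quote}
\emph{What rate can a single feedback code sustain if the sender knows how finely the output will be sampled, but not when?} \hfill (Q)
\end{quote}
The same question arises when one message is meant for many decoders that read a common output with unsynchronized clocks.

It is the unknown timing that makes (Q) nontrivial. By F\"ollmer's entropy formula~\cite{fo85,le13}, a sender who knows the sampling times can reduce the noise variance at those times by a factor $1+S$, and transmit a signal, at total energy $\log(1+S)$ per sample. Sampling then costs nothing. A sender who does not know the times has to suppress the noise at all of them at once.

To our knowledge, (Q) has not been studied. The results of Chen, Eldar and Goldsmith on sampled channels~\cite{ceg13,cge14}, and those of Verd\'u on symbol-asynchronous channels~\cite{ve89}, do not involve feedback. In the theory of Gaussian feedback capacity~\cite{cp89,ki10}, the decoder sees the very process that is fed back.

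Our results are organized as follows. Section~\ref{sec-model} defines the capacities under study. In Section~\ref{sec-even} we answer (Q) exactly for evenly spaced samples (Theorem~\ref{thm-main}). With period $\delta$ and arbitrary unknown phase, the capacity is
\begin{equation}\label{formula}
\max\left\{\frac1{2\delta}\int_{-1/2}^{1/2}\log(1+S(\theta))\,d\theta:\ \int_{-1/2}^{1/2}\log\Big(1+\frac{\sinh^2(\pi\theta\sqrt{S(\theta)})}{\sin^2\pi\theta}\Big)d\theta\le P\delta\right\},
\end{equation}
where the maximum is over functions $S\ge0$. In Section~\ref{sec-all} we require the code to serve all grids of stepsize at most $\delta$. We find the exact leading term of the capacity loss as $P\delta\to0$ (Theorem~\ref{thm-fine}), and the capacity up to a bounded number of nats per sampling period as $P\delta\to\infty$ (Theorem~\ref{thm-high}). Compared with (\ref{shannon}), the loss is of order $\delta^2$ rather than $\delta$, and the pre-log is doubled.

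Several known tools enter the proofs. Our encoder is F\"ollmer's drift for a Gaussian target law. Our converse, which covers all encoders, rests on the entropic Brascamp--Lieb inequality~\cite{cc09}, applied to the sampling maps of the different phases. Both tools are presented in Lehec~\cite{le13}. To obtain one codebook for all grids, we combine a quantization of the family of channels, as in~\cite{rv68}, with a concentration argument in the manner of Ahlswede~\cite{ah78}. The use of Wirtinger's inequality for irregular grids is taken from Gr\"ochenig~\cite{gr92}.

\section{Sampled Capacities}\label{sec-model}

A \emph{grid} on $[0,T]$ is a set $\Delta=\{t_0,\dots,t_q\}$ with $0=t_0<\dots<t_q\le T$, and we write $Y(\Delta)=(Y(t_0),\dots,Y(t_q))$. Fix $\delta>0$. For a \emph{phase} $\tau\in(0,\delta]$, let
$$\Delta_\tau=\{0,\tau,\tau+\delta,\tau+2\delta,\dots\}\cap[0,T].$$
We consider the following families:
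\begin{itemize}
\item $\cD_m$, for $m=1,2,\dots$, consists of the $\Delta_\tau$ with $\tau\in\{\delta/m,2\delta/m,\dots,\delta\}$;
\item $\cD_\infty$ consists of all the $\Delta_\tau$;
\item $\cD_*$ consists of all grids with $t_i-t_{i-1}\le\delta$ for every $i$ and $T-t_q\le\delta$.
\end{itemize}

A \emph{$(T,R,P)$-code} for a family $\cD$ has a message $M$ uniform on $\{1,\dots,\lceil e^{RT}\rceil\}$, one encoder, and a decoding function $g_\Delta$ for each $\Delta\in\cD$. The encoder is a nonanticipating functional $X$ for which (\ref{channel}) has a unique strong solution and $\int_0^TX^2\,dt\le PT$ almost surely. A rate $R$ is \emph{achievable} if there is a sequence of such codes with $T\to\infty$ and
$$\sup_{\Delta\in\cD}\mathbb P\big(g_\Delta(Y(\Delta))\ne M\big)\to0 .$$
Let $C_m(P,\delta)$, $C_\infty(P,\delta)$ and $C_*(P,\delta)$ be the suprema of the achievable rates for these families. Then $C_*\le C_\infty\le C_m$. Replacing $Y(t)$ by $Y(\delta t)/\sqrt\delta$ shows that each of them satisfies
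\begin{equation}\label{scaling}
C(P,\delta)=\delta^{-1}C(P\delta,1).
\end{equation}

\begin{rem}\label{rem-SK}
For a standard Gaussian message $W$, the continuous-time Schalkwijk--Kailath scheme~\cite{sk66,ih93} sends $X(t)=\sqrt Pe^{Pt/2}(W-\E[W|Y_0^t])$ and attains $I(W;Y_0^T)=PT/2$. Its output is a standard Brownian motion, and $W=\int_0^\infty\sqrt Pe^{-Pt/2}\,dY(t)$. Projecting this integrand onto step functions gives
$$I\big(W;Y(\delta),Y(2\delta),\dots\big)=-\frac12\log\Big(1-\frac{\tanh(P\delta/4)}{P\delta/4}\Big)<\infty .$$
So all the samples together carry only a finite amount of information, however small $\delta$ is.
\end{rem}

\section{Evenly Spaced Sampling}\label{sec-even}

Throughout, $\theta$ ranges over $0<|\theta|<1/2$, and integrals in $\theta$ are taken over this set. The index $k$ ranges over the residues modulo $m$ if $m<\infty$, and over $\Z$ if $m=\infty$. Sampling with period $1$ folds the frequency $\theta+k$ onto $\theta$ with the weight
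$$w_k(\theta)=\frac{\sin^2\pi\theta}{m^2\sin^2(\pi(\theta+k)/m)}\quad(m<\infty),\qquad w_k(\theta)=\frac{\sin^2\pi\theta}{\pi^2(\theta+k)^2}\quad(m=\infty).$$
These weights sum to $1$. Moreover $w_0\ge4/\pi^2$, and $0<w_k<w_0$ for $k\neq0$. Put $\rho_k=w_k/w_0$ and
$$\Phi_m(\theta,S)=\sum_k\log\big(1+\rho_k(\theta)S\big),\qquad S\ge0 .$$
The product formula for the sine gives
\begin{equation}\label{closed}
\Phi_\infty(\theta,S)=\log\frac{|\sin\pi(\theta+\ii\theta\sqrt S)|^2}{\sin^2\pi\theta}=\log\Big(1+\frac{\sinh^2(\pi\theta\sqrt S)}{\sin^2\pi\theta}\Big).
\end{equation}

Informally, the next theorem identifies $\Phi_m(\theta,S)$ as the energy needed to give all the decoders the signal-to-noise ratio $S$ at frequency $\theta$.

\begin{thm}\label{thm-main}
For all $m\in\{1,2,\dots,\infty\}$ and $P,\delta>0$,
$$C_m(P,\delta)=\max\left\{\frac1{2\delta}\int\log(1+S(\theta))\,d\theta:\ \int\Phi_m(\theta,S(\theta))\,d\theta\le P\delta\right\},$$
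where the maximum is over measurable $S\ge0$. Every smaller rate is achieved by a Gaussian codebook and an input that is linear in the codeword and the past output until the energy $PT$ is used up.
\end{thm}

\begin{proof}
See Appendix~\ref{app-main}.
\end{proof}

For $m=1$ the formula gives $P/2$, which is the consequence of F\"ollmer's formula noted in the introduction. For $m\ge2$ the maximizer is determined by one parameter. The function
$$\Lambda(\theta,S)=(1+S)\,\partial_S\Phi_m(\theta,S)=\sum_k\frac{\rho_k(1+S)}{1+\rho_kS}$$
increases strictly from $1/w_0$ to $m$ as $S$ goes from $0$ to $\infty$. For $1<\lambda<m$, let $S_\lambda(\theta)$ be the solution of $\Lambda(\theta,S)=\lambda$ if $\lambda w_0(\theta)>1$, and let it be $0$ otherwise. Then $S_\lambda(\theta)$ attains
$$F_{m,\lambda}(\theta)=\max_{S\ge0}\{\lambda\log(1+S)-\Phi_m(\theta,S)\}.$$
The following lemma is proved in Appendix~\ref{app-water}.

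\begin{lem}\label{lem-water}
Let $2\le m\le\infty$, and let $\bar C_m(P)$ be the value of the optimization problem in Theorem~\ref{thm-main} with $\delta=1$. For $1<\lambda<m$ we have $S_\lambda(\theta)\le c_\lambda\theta^{-2}$, with $c_\lambda$ independent of $m$, and
\begin{equation}\label{dual}
\bar C_m(P)\le\frac1{2\lambda}\Big(P+\int F_{m,\lambda}\,d\theta\Big).
\end{equation}
There is a $\lambda\in(1,m)$ with $\int\Phi_m(\theta,S_\lambda(\theta))\,d\theta=P$. For this $\lambda$, the function $S_\lambda$ is optimal and (\ref{dual}) is an equality.
\end{lem}

\begin{rem}
Two possible phases already cause a loss. For $m\ge2$ and $S>0$ we have $\Phi_m>\log(1+S)$, so $C_m<P/2$. For $2\le m<\infty$, the bound $\Phi_m\le m\log(1+S)$ gives $C_m\ge P/(2m)$. Taking $\lambda$ close to $m$ in (\ref{dual}) then shows that $C_m/P\to1/(2m)$ as $P\delta\to\infty$. Thus, at high power, serving the $m$ decoders one after another is optimal to first order.
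\end{rem}

\section{Arbitrary Sampling}\label{sec-all}

We now turn to $\cD_*$, which allows the irregular grids of (\ref{LH}). The first theorem is a sampling theorem for capacity. It is uniform over grids and has the best possible constant.

\begin{thm}\label{thm-fine}
For all $P,\delta>0$,
\begin{equation}\label{fine-lower}
C_*(P,\delta)\ge\frac P2-\frac{\pi^2}{288}P^3\delta^2 .
\end{equation}
There is an absolute constant $c_0$ such that, whenever $P\delta\le1$,
\begin{equation}\label{fine-upper}
C_*(P,\delta)\le C_\infty(P,\delta)\le\frac P2-\frac{\pi^2}{288}P^3\delta^2+c_0P^5\delta^4 .
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app-fine}.
\end{proof}

The second theorem treats coarse sampling, or equivalently high power.

\begin{thm}\label{thm-high}
For all $P,\delta>0$,
\begin{equation}\label{high-lower}
\delta\,C_*(P,\delta)\ge\log(P\delta)-3,\qquad \delta\,C_\infty(P,\delta)\ge\log\frac{eP\delta}\pi .
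\end{equation}
If $P\delta>2$, then
\begin{equation}\label{high-upper}
\delta\,C_*(P,\delta)\le\delta\,C_\infty(P,\delta)\le\log\frac{eP\delta}\pi+\frac5{P\delta}.
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app-high}.
\end{proof}

\begin{rem}
The doubled pre-log has a simple interpretation. Take $\delta=1$. With power of order $P$, the sender can choose a target path whose increments have variance of order $P$. With the same order of power, it can keep the mean square distance from $Y$ to that path of order $1/P$ at every instant. Each sample then has a signal-to-noise ratio of order $P^2$.
\end{rem}

\begin{rem}
The capacity $C_\infty$ always exceeds (\ref{shannon}), so continuous feedback with an unknown phase is better than sampled feedback with a known one. Put $p=P\delta$. For $p\le2.2$ this follows from (\ref{fine-lower}) and $p-\log(1+p)\ge p^2/(2+2p)$. For $p\ge2.2$ it follows from (\ref{high-lower}) and $e^2p^2/\pi^2>1+p$. At $p=1$, (\ref{shannon}) loses more than $30\%$ of $P/2$, whereas even $C_*$ loses less than $7\%$.
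\end{rem}

\section{Conclusions and Future Work}

We have determined the capacity of the white Gaussian channel with noiseless instantaneous feedback when its output is sampled periodically at a phase unknown to the sender. We have also shown that irregular grids with the same stepsize do not change the leading term of the loss for fine sampling, or the pre-log at high power. Two questions remain open.

1) We have not determined $C_*$ exactly. In particular, we do not know for which values of $P\delta$ it equals $C_\infty$.

2) Sampling $Y$ corresponds to an integrate-and-dump receiver. Another filter in front of the sampler would give other weights $w_k$, and it is natural to ask for which filters Theorem~\ref{thm-main} remains true with those weights.

\section*{Appendices}
\appendix

In view of (\ref{scaling}), we take $\delta=1$ in all the proofs.

\section{Proof of Lemma~\ref{lem-water}}\label{app-water}

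Let $L=\lfloor\lambda\rfloor+1\le m$. For $k=0,\dots,L-1$ we have $\rho_k\ge\rho:=(2\theta/(\pi L))^2$. Hence, if $S=S_\lambda(\theta)>0$, then $\lambda=\Lambda(\theta,S)\ge L\rho S/(1+\rho S)$, that is, $\rho S\le\lambda/(L-\lambda)$. This is the bound on $S_\lambda$. Since $F_{m,\lambda}$ and $\Phi_m$ are nonnegative, it gives the integrable majorant
\begin{equation}\label{major}
\max\{F_{m,\lambda}(\theta),\Phi_m(\theta,S_\lambda(\theta))\}\le\lambda\log(1+c_\lambda\theta^{-2}).
\end{equation}
Integrating $\lambda\log(1+S)\le\Phi_m+F_{m,\lambda}$ for a feasible $S$ gives (\ref{dual}).

The function $S_\lambda(\theta)$ is continuous in $(\lambda,\theta)$ and nondecreasing in $\lambda$. For each $\theta$, it vanishes when $\lambda$ is close to $1$ and tends to infinity as $\lambda\uparrow m$. By dominated and monotone convergence, $\int\Phi_m(\theta,S_\lambda)\,d\theta$ is continuous in $\lambda$, with limits $0$ and $\infty$. It therefore takes the value $P$. The corresponding $S_\lambda$ is feasible and attains the right-hand side of (\ref{dual}). \qed

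\section{A Coding Lemma}\label{app-code}

All our lower bounds use the lemma of this section. Call a pair $(K,\Xi)$ of self-adjoint operators on $L^2[0,T]$ \emph{$c$-admissible}, where $c\ge1$, if there are real, piecewise smooth, orthonormal functions $e_1,\dots,e_d$ with $d\le cT$ such that
$$Ke_l=\kappa_le_l,\qquad \Xi e_l=\sigma_le_l,\qquad 1/c\le\kappa_l\le1,\qquad 0\le\sigma_l\le c,$$
and $K=I$, $\Xi=0$ on their orthogonal complement. For a finite-dimensional subspace $\cH$, let a subscript $\cH$ denote compression to $\cH$, and define
$$\cE=\sum_{l=1}^d(\sigma_l+\kappa_l-1-\log\kappa_l),\qquad J(\cH)=\frac12\log\frac{\det(K+\Xi)_\cH}{\det K_\cH}.$$
Thus $J(\cH)$ is the mutual information obtained by observing, on $\cH$, a Gaussian signal of covariance $\Xi$ in independent Gaussian noise of covariance $K$. In particular, it increases with $\cH$. Adding one dimension multiplies each determinant by a Schur complement in $[1/c,1+c]$, and so changes $J$ by a bounded amount. Write $\cH_\Delta$ for the span of the indicators of the intervals $[t_{i-1},t_i]$ of $\Delta$, and put $J(\Delta)=J(\cH_\Delta)$.

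\begin{lem}\label{lem-code}
Let $\cD$ be one of the families of Section~\ref{sec-model}, and fix $R,\eps>0$ and $c\ge1$. Suppose that for every large even integer $T$ there is a $c$-admissible pair with
$$\cE\le(P-\eps)T,\qquad J(\Delta\cup\{T\})\ge(R+\eps)T\quad\text{for all }\Delta\in\cD .$$
Then $R$ is achievable for $\cD$.
\end{lem}

\begin{proof}
Every grid in $\cD_*$ contains a minimal grid of $\cD_*$. In a minimal grid $t_{i+1}-t_{i-1}>1$, and hence $q\le3T$. The grids $\Delta_\tau$ also have $q\le3T$. Since a decoder may discard samples, it suffices to serve the grids of $\cD$ with $q\le3T$. For these, $J(\Delta)\ge(R+\eps)T-O(1)$. All estimates below are uniform over such grids.

{\bf Step 1.} We construct the encoder for a codeword $v\in\R^d$. Put $e=(e_1,\dots,e_d)^\top$, $K_0=\mathrm{diag}(\kappa_l)$, $Q=K_0^{-1}-I\ge0$, and
$$\zeta(t)=\int_0^te(s)\,dY(s),\qquad \Gamma(t)=\int_t^Te(s)e(s)^\top ds .$$
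The first integral is defined pathwise by integration by parts. Let
\begin{equation}\label{encoder}
X(t)=e(t)^\top\big(I+Q\Gamma(t)\big)^{-1}\big(K_0^{-1}v-Q\zeta(t)\big).
\end{equation}
The inverse exists because $Q\Gamma(t)$ has nonnegative eigenvalues. With this input, (\ref{channel}) reduces to a linear equation for $\zeta$ with bounded coefficients, so it has a unique strong solution.

Let $f_v$ be the density of $\cN(v,K_0)$ with respect to $\cN(0,I)$. Up to a constant, $\log f_v(x)=-\frac12x^\top Qx+x^\top K_0^{-1}v$. Let $u(t,\cdot)$ be the convolution of $f_v$ with $\cN(0,\Gamma(t))$. A Gaussian integration gives
$$\nabla\log u(t,x)=(I+Q\Gamma(t))^{-1}(K_0^{-1}v-Qx).$$
Under Wiener measure, $u(t,\zeta(t))$ is a positive martingale starting at $1$. It\^o's formula therefore yields
\begin{equation}\label{girsanov}
\log f_v(\zeta(T))=\int_0^TX\,dY-\frac12\int_0^TX^2dt .
\end{equation}
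By Girsanov's theorem and uniqueness in law, the channel output has density $f_v(\zeta(T))$ with respect to Wiener measure. So $\zeta(T)\sim\cN(v,K_0)$, while the part of $dY$ orthogonal to $e_1,\dots,e_d$ remains white and independent of $\zeta(T)$.

Let $\eta\in\R^q$ have entries $(Y(t_i)-Y(t_{i-1}))/\sqrt{t_i-t_{i-1}}$, and let $G$ be the $q\times d$ matrix with entries $\int_{t_{i-1}}^{t_i}e_l\,dt/\sqrt{t_i-t_{i-1}}$. Then $\|G\|\le1$ and
\begin{equation}\label{eta}
\eta\sim\cN\big(Gv,\ I+G(K_0-I)G^\top\big).
\end{equation}
This covariance is the matrix of $K_{\cH_\Delta}$, and it is at least $I/c$.

{\bf Step 2.} We bound the energy for a random codeword $V\sim\cN(0,\mathrm{diag}(\sigma_l))$. By (\ref{girsanov}),
$$\log f_V(\zeta(T))=\int_0^TX\,dB+\frac12\int_0^TX^2dt .$$
With $Z=\zeta(T)-V$, the left side is $\frac12\sum_l[(V_l+Z_l)^2-Z_l^2/\kappa_l-\log\kappa_l]$. Its terms are independent, its mean is $\cE/2$, and its variance is $O(T)$. The process $X$ is square integrable, so $\E\int X^2dt=\cE$, and the stochastic integral has variance $\cE=O(T)$. By Chebyshev's inequality, $\mathbb P(\int X^2dt>PT)=O(1/T)$. Also $\mathbb P(|V|>T)=O(1/T)$.

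{\bf Step 3.} We treat one grid $\Delta$. Let $\iota(v,\eta)$ be the information density of the Gaussian pair $(V,\eta)$. Its mean is $J(\Delta)$. Its variance is the sum of the squared canonical correlations~\cite{pi64}, and hence at most $q$. Draw independent codewords $V_1,V_2,\dots$, one for each message. The decoder outputs the least $i$ with $\iota(V_i,\eta)>(R+\eps/2)T$.

Set $p_i=1$ if $|V_i|>T$. Otherwise, let $p_i$ be the probability, given the codebook and the message $i$, that the energy exceeds $PT$ or the decoder errs. Then $p_i$ depends only on $V_1,\dots,V_i$. For every fixed $v$, the event $\iota(v,\eta)>(R+\eps/2)T$ has probability at most $e^{-(R+\eps/2)T}$ under the marginal law of $\eta$. Together with Step 2 and Chebyshev's inequality, this gives
$$\E[p_i\mid V_1,\dots,V_{i-1}]\le O(1/T)+e^{-\eps T/2}.$$
For large $T$, the Azuma--Hoeffding inequality now shows that the average of the $p_i$ exceeds $T^{-1/2}$ with probability at most $\exp(-e^{RT}/(2T))$.

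{\bf Step 4.} We treat all grids together. Put two grids in the same class if they have the same $q$ and their matrices $G$ agree after the entries are rounded to multiples of $T^{-4}$. There are $\exp(O(T^2\log T))$ classes. Choose one grid from each. By Step 3 and the union bound, some codebook makes the average of the $p_i$ at most $T^{-1/2}$ for all the chosen grids.

Within a class, the matrices $G$ differ by $O(T^{-3})$ in Frobenius norm. For $|v|\le T$, the means in (\ref{eta}) thus differ by $O(T^{-2})$, and the covariances differ by $O(T^{-3})$ in Frobenius norm. As the covariances are at least $I/c$, Pinsker's inequality shows that the laws differ by $O(T^{-2})$ in total variation. So each grid can apply the decoder of its class to its own vector $\eta$, with additional error $O(T^{-2})$.

Finally, set the input to zero once its energy reaches $PT$. This changes the output only when the original energy exceeds $PT$, which has average probability at most $T^{-1/2}$. The resulting code satisfies the power constraint and has error probability $O(T^{-1/2})$, uniformly over $\cD$.
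\end{proof}

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

We use two known facts. Here $D$ is relative entropy, and $\gamma$ is the standard Gaussian law of the appropriate dimension.
\begin{itemize}
\item[(i)] If $Y(t)=\int_0^tX\,ds+B(t)$ with $X$ adapted, then the relative entropy of the law of $Y$ with respect to Wiener measure is at most $\frac12\E\int X^2dt$ \cite[Proposition~1]{le13}.
\item[(ii)] Let $O_j$ be linear maps on $\R^N$ with $O_jO_j^*=I$, and let $c_j>0$ satisfy $\sum_jc_jO_j^*O_j\le I$. Then $\sum_jc_jD(O_j\nu\|\gamma)\le D(\nu\|\gamma)$ for every law $\nu$ on $\R^N$, where $O_j\nu$ is the image law.
\end{itemize}
Fact (ii) is the entropic Brascamp--Lieb inequality; see~\cite{cc09} or \cite[Theorem~16 and Lemma~10]{le13}. It is usually stated with $\sum_jc_jO_j^*O_j=I$. The form above follows by writing the deficit as a nonnegative combination of rank-one projections and dropping the corresponding terms.

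We next diagonalize the sampling maps. Let $n$ be even, and extend functions on $[0,n)$ by $f(t+n)=-f(t)$. For a phase $\tau$ of $\cD_m$, define $A_\tau:L^2[0,n]\to\R^n$ by
$$(A_\tau f)_r=\int_{\tau+r}^{\tau+r+1}f(t)\,dt,\qquad r=0,\dots,n-1 .$$
Then $A_\tau A_\tau^*=I$, and the range of $A_\tau^*$ lies in $\cH_{\Delta_\tau\cup\{n\}}$. Let
$$\Theta_n=\{(l+\tfrac12)/n:\ l\in\Z,\ -n/2\le l<n/2\}.$$
Put $[t]=\lfloor mt\rfloor/m$ if $m<\infty$ and $[t]=t$ if $m=\infty$. For $\theta\in\Theta_n$, define
$$e_{\theta,k}(t)=n^{-1/2}e^{2\pi\ii(\theta+k)[t]},\qquad \chi_\theta(r)=n^{-1/2}e^{2\pi\ii\theta r}.$$
The $\chi_\theta$ form an orthonormal basis of $\mathbb C^n$. The $e_{\theta,k}$ form an orthonormal basis of the complexification of $\cH_m$, where $\cH_m$ is the space of step functions with steps $1/m$ and $\cH_\infty=L^2[0,n]$. Direct integration gives
$$A_\tau e_{\theta,k}=\alpha_{\theta,k}\,e^{2\pi\ii(\theta+k)\tau}\chi_\theta,\qquad \alpha_{\theta,k}=\int_0^1e^{2\pi\ii(\theta+k)[t]}dt,\qquad|\alpha_{\theta,k}|^2=w_k(\theta).$$
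This has two consequences.
\begin{itemize}
\item[(iii)] If $K$ has eigenvalues $\kappa_k(\theta)$ on the $e_{\theta,k}$, then $A_\tau KA_\tau^*$ has eigenvalues $\sum_kw_k\kappa_k$ on the $\chi_\theta$, for every $\tau$.
\item[(iv)] If $m<\infty$ and $\mathsf d$ has eigenvalues $d(\theta)$ on the $\chi_\theta$, then $\frac1m\sum_\tau A_\tau^*\mathsf dA_\tau$ has eigenvalues $w_k(\theta)d(\theta)$ on the $e_{\theta,k}$.
\end{itemize}
For (iv), note that the average of $e^{2\pi\ii(k-k')\tau}$ over the $m$ phases vanishes unless $k\equiv k'$ modulo $m$. All eigenvalues used below are invariant under $(\theta,k)\mapsto(-\theta,-k)$. The operators are therefore real, and the real and imaginary parts of the $\sqrt2\,e_{\theta,k}$ with $\theta>0$ are real orthonormal eigenfunctions.

The main ingredient of the converse is the following lemma.

\begin{lem}\label{lem-key}
Let $1<\lambda<m<\infty$, and let $\mathsf a$ have eigenvalues $a(\theta)=\max\{1,\lambda w_0(\theta)\}$ on the $\chi_\theta$. For every law $\nu$ on $\cH_m$ with finite second moments,
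$$\frac\lambda m\sum_\tau D\big(A_\tau\nu\,\|\,\cN(0,\mathsf a)\big)\le D(\nu\|\gamma)+\frac12\sum_{\theta\in\Theta_n}F_{m,\lambda}(\theta).$$
\end{lem}

\begin{proof}
Write $S=S_\lambda(\theta)$. Let $K$ have eigenvalues $\kappa_k=1/(1+\rho_kS)$, and let $\mathsf b$ have eigenvalues $b=a/(1+S)$. We claim that
\begin{equation}\label{identities}
\sum_kw_k\kappa_k=b,\qquad \frac1{\kappa_k}-1=\lambda w_k\Big(\frac1b-\frac1a\Big).
\end{equation}
If $S=0$, then $a=b=\kappa_k=1$ and both identities are clear. If $S>0$, then $a=\lambda w_0$. The first identity is then $\Lambda(\theta,S)=\lambda$, and both sides of the second equal $\rho_kS$.

Since $\lambda w_k\le a$, the second identity gives $\lambda w_k\kappa_k/b\le1$. By (iii) and (iv), the maps $O_\tau=\mathsf b^{-1/2}A_\tau K^{1/2}$ therefore satisfy $O_\tau O_\tau^*=I$ and $\frac\lambda m\sum_\tau O_\tau^*O_\tau\le I$. Applying (ii) to $K^{-1/2}\nu$, we obtain
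\begin{equation}\label{BL}
\frac\lambda m\sum_\tau D\big(A_\tau\nu\,\|\,\cN(0,\mathsf b)\big)\le D\big(\nu\,\|\,\cN(0,K)\big).
\end{equation}
For $\xi\sim\nu$, changing the reference measures gives
\begin{align*}
D(A_\tau\nu\|\cN(0,\mathsf a))&=D(A_\tau\nu\|\cN(0,\mathsf b))+\tfrac12\sum_\theta\log(1+S)-\tfrac12\E\langle A_\tau\xi,(\mathsf b^{-1}-\mathsf a^{-1})A_\tau\xi\rangle,\\
D(\nu\|\gamma)&=D(\nu\|\cN(0,K))+\tfrac12\sum_\theta\Phi_m(\theta,S)-\tfrac12\E\langle\xi,(K^{-1}-I)\xi\rangle .
\end{align*}
Multiply the first line by $\lambda/m$ and sum over $\tau$. By (iv) and (\ref{identities}), the resulting quadratic term equals that of the second line. The lemma now follows from (\ref{BL}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
{\bf The converse part.} Fact (i) gives $I(M;Y_0^T)\le PT/2$. With Fano's inequality, this settles the case $m=1$.

{\bf Step 1.} Let $1<\lambda<m<\infty$, and consider a sequence of codes that achieves $R$. In this step we adapt the output to the boundary condition of $A_\tau$, at a cost of $O(\log T)$ nats. We cannot simply reveal the final value of $Y$ to the decoders, because a single sample at a known time can carry the whole message.

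Choose an even $n$ with $T\le n<T+2$, and put $X=0$ after time $T$. Let $N=mn$ and $y_i=Y(i/m)$. The vector $x\in\R^N$ with $x_i=\sqrt m\,(y_i-y_{i-1})$ is standard Gaussian under Wiener measure. So (i) and data processing give
$$\E\,D(P_{x|M}\|\gamma)\le PT/2 .$$
Let $U=(\lfloor y_1\rfloor,\lfloor y_N\rfloor)$. Its second moments are $O(T^2)$, so $H(U)=O(\log T)$. Let $\ell_i$ be affine in $i$ with $(\ell_1,\ell_N)=U$. Put $z_i=y_i-\ell_i$ for $1\le i\le N$, and extend $z$ by $z_{i+N}=-z_i$. Let $\xi\in\cH_m$ take the value $m(z_i-z_{i-1})$ on $[(i-1)/m,i/m)$. Its orthonormal coordinates are $\sqrt m\,(z_i-z_{i-1})$.

We have $z_1,z_N\in[0,1)$, so $(z_1-z_0)^2\le4$. For $2\le i\le N$, the increments of $z$ and of $y$ differ by a constant, so they have the same centered sum of squares. The mean of these increments of $z$ is at most $1/(N-1)$ in absolute value. It follows that $\|\xi\|^2\le|x|^2+5m$.

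Next, $h(z|M)\ge h(z|M,U)=h(y|M,U)\ge h(y|M)-H(U)$. The linear maps $y\mapsto x$ and $z\mapsto\xi$ have determinants $m^{N/2}$ and $2m^{N/2}$, so $h(\xi|M)\ge h(x|M)-H(U)$. Combining the estimates of the norm and of the entropy, we get
\begin{equation}\label{budget}
\E\,D(P_{\xi|M}\|\gamma)\le PT/2+O(\log T).
\end{equation}

For $\tau=j/m$ we have $(A_\tau\xi)_r=z_{j+(r+1)m}-z_{j+rm}$, and these numbers sum to $-2z_j$. Hence $A_\tau\xi$ determines all the $z_{j+rm}$, and $(A_\tau\xi,U)$ determines $Y(\Delta_\tau)$. Therefore
\begin{equation}\label{info}
I(M;Y(\Delta_\tau))\le I(M;A_\tau\xi)+H(U)\le\E\,D\big(P_{A_\tau\xi|M}\,\|\,\cN(0,\mathsf a)\big)+O(\log T).
\end{equation}

{\bf Step 2.} By Fano's inequality, the left side of (\ref{info}) is at least $RT-o(T)$ for each $\tau$. Apply Lemma~\ref{lem-key} to the law of $\xi$ given each message, and use (\ref{budget}) and (\ref{info}). This yields
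$$2\lambda R\le P+\frac1T\sum_{\theta\in\Theta_n}F_{m,\lambda}(\theta)+o(1).$$
The function $F_{m,\lambda}$ is continuous. The midpoint of the cell of length $1/n$ that contains $\theta$ has modulus at least $|\theta|/2$. So (\ref{major}) and dominated convergence show that the Riemann sums converge, and
\begin{equation}\label{conv}
C_m(P,1)\le\frac1{2\lambda}\Big(P+\int F_{m,\lambda}\,d\theta\Big).
\end{equation}
By Lemma~\ref{lem-water}, this proves the converse for finite $m$.

{\bf Step 3.} Fix $\lambda>1$ and $\theta$. By Lemma~\ref{lem-water}, the maximizers in the definition of $F_{m,\lambda}(\theta)$ are bounded as $m\to\infty$. Each $\rho_k$ converges to its value for $m=\infty$. Along any subsequence on which the maximizers converge, Fatou's lemma applies to the sum defining $\Phi_m$, and we obtain $\limsup_mF_{m,\lambda}(\theta)\le F_{\infty,\lambda}(\theta)$. Since $C_\infty\le C_m$, the majorant (\ref{major}) now gives (\ref{conv}) for $m=\infty$. Lemma~\ref{lem-water} completes the converse.

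\medskip
{\bf The achievability part.} Let $S\ge0$ be bounded, even and continuous on $0<|\theta|<1/2$, with $\int\Phi_m(\theta,S)\,d\theta<P$. Take $T=n$. Let $\mathcal I$ be the set of all residues if $m<\infty$, and let $\mathcal I=\{-L,\dots,L\}$ if $m=\infty$.

Give $K$ the eigenvalue $\kappa_k=1/(1+\rho_kS(\theta))$ on $e_{\theta,k}$ for $k\in\mathcal I$, and let $K=I$ on the complement. Give $\Xi$ the eigenvalue $\sigma=\sum_{k\in\mathcal I}(1-\kappa_k)$ on $e_{\theta,0}$, and let $\Xi=0$ on the complement. This pair is $c$-admissible with $c$ independent of $n$, and
$$\frac{\cE}n=\frac1n\sum_{\theta\in\Theta_n}\sum_{k\in\mathcal I}\log(1+\rho_kS)\le\int\Phi_m(\theta,S)\,d\theta+o(1).$$
Put $\beta=\sum_{k\in\mathcal I}w_k\kappa_k$ and $\beta'=\sum_{k\notin\mathcal I}w_k$. Since $w_0(1-\kappa_k)=Sw_k\kappa_k$, we have $w_0\sigma=S\beta$. By (iii), for every phase $\tau$,
$$J(\Delta_\tau\cup\{n\})\ge J(\operatorname{range}A_\tau^*)=\frac12\sum_{\theta\in\Theta_n}\log\Big(1+\frac{S\beta}{\beta+\beta'}\Big).$$
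If $m<\infty$, then $\beta'=0$. If $m=\infty$, then $\beta'=O(1/L)$ uniformly in $\theta$, while $\beta\ge4/(\pi^2(1+\sup S))$, and we may take $L$ large. By Lemma~\ref{lem-code}, $C_m(P,1)\ge\frac12\int\log(1+S)\,d\theta$.

For $m=1$, take a constant $S<e^P-1$. For $m\ge2$, take $S=(1-\eps)\min\{S_\lambda,1/\eps\}$ with the optimal $\lambda$, and let $\eps\downarrow0$. The assertion about the form of the encoder follows from (\ref{encoder}).
\end{proof}

\section{Proof of Theorem~\ref{thm-fine}}\label{app-fine}

In this appendix and the next, $T$ is an even integer, $f$ ranges over $(\Z+\frac12)/T$, and $e_f(t)=T^{-1/2}e^{2\pi\ii ft}$. The operators $K$ and $\Xi$ have even eigenvalues $\kappa(f)$ and $\sigma(f)$ on the $e_f$. The grid $\Delta\in\cD_*$ contains $T$, and $\Pi$ is the orthogonal projection onto $\cH_\Delta$.

{\bf The achievability part.} Let $f_0=P/4$ and $0<\eps<1$. Put $\kappa(f)=\max\{\eps,f^2/f_0^2\}$ for $|f|<f_0$ and $\kappa(f)=1$ otherwise, and let $\Xi=I-K$. Then $\cE/T\to-\int\log\kappa\,df$. This limit is less than $4f_0=P$, and it tends to $P$ as $\eps\to0$.

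Write $d_i=t_i-t_{i-1}\le1$. Since $(\sin x/x)^2\ge1-x^2/3$,
$$\|\Pi e_f\|^2=\sum_i\frac{d_i}T\Big(\frac{\sin\pi fd_i}{\pi fd_i}\Big)^2\ge1-\frac{\pi^2f^2}3 .$$
Using Hadamard's inequality and then $(1/\kappa-1)f^2\le f_0^2-f^2$, we get
$$\det K_{\cH_\Delta}=\det(I-\Xi^{1/2}\Pi\,\Xi^{1/2})\le\prod_{|f|<f_0}\Big(\kappa+(1-\kappa)\frac{\pi^2f^2}3\Big)\le\prod_{|f|<f_0}\kappa\,e^{\pi^2(f_0^2-f^2)/3}.$$
Since $K+\Xi=I$, it follows that, uniformly in $\Delta$,
$$\frac{J(\Delta)}T\ge-\frac12\int\log\kappa\,df-\frac{2\pi^2}9f_0^3-o(1).$$
We have $2\pi^2f_0^3/9=\pi^2P^3/288$. Applying Lemma~\ref{lem-code} and letting $\eps\to0$ proves (\ref{fine-lower}).

{\bf The converse part.} Let $P\le1$, $\eps=\pi^2P^2/48$, $\lambda=1+\eps$ and $m=\infty$. If $S=S_\lambda(\theta)>0$, then
$$\sum_{k\ne0}\frac{\rho_k(1+S)}{1+\rho_kS}=\eps,$$
so $1/(1+\rho_kS)\ge1-\eps$ for every $k\ne0$. We also have $\log(1+x)\ge x/(1+x)$ and $\sum_{k\ne0}\rho_k=1/w_0-1\ge\pi^2\theta^2/3$. Hence
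$$\Phi_\infty(\theta,S)\ge\log(1+S)+(1-\eps)\frac{\pi^2\theta^2}3S=\log(1+S)+\eps\frac{\theta^2}{\theta_0^2}S,\qquad\theta_0=\frac P{4\sqrt{1-\eps}} .$$
Thus $F_{\infty,\lambda}(\theta)\le\eps\max_{S\ge0}\{\log(1+S)-\theta^2S/\theta_0^2\}$ for every $\theta$, and
$$\int F_{\infty,\lambda}\,d\theta\le\eps\int_{-\theta_0}^{\theta_0}\Big(\log\frac{\theta_0^2}{x^2}-1+\frac{x^2}{\theta_0^2}\Big)dx=\frac83\,\eps\theta_0 .$$
By (\ref{conv}),
$$P-2C_\infty(P,1)\ge\frac{\eps P}{1+\eps}\Big(1-\frac2{3\sqrt{1-\eps}}\Big)=\frac{\pi^2P^3}{144}+O(P^5),$$
which proves (\ref{fine-upper}). \qed

\section{Proof of Theorem~\ref{thm-high}}\label{app-high}

{\bf The converse part.} Put $x=\pi|\theta|\sqrt{1+S}$, so that $\pi|\theta|\sqrt S\ge x-\pi/2$. By (\ref{closed}),
$$\Phi_\infty(\theta,S)\ge2\log\cosh(\pi\theta\sqrt S)\ge2x-\pi-\log4\ge2x-5 .$$
Hence
$$F_{\infty,\lambda}(\theta)\le\max_{x>0}\Big\{2\lambda\log\frac x{\pi|\theta|}-2x\Big\}+5=2\lambda\log\frac\lambda{e\pi|\theta|}+5 .$$
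Since $\int\log(1/|\theta|)\,d\theta=1+\log2$, we obtain $\int F_{\infty,\lambda}\,d\theta\le2\lambda\log(2\lambda/\pi)+5$. Taking $\lambda=P/2$ in (\ref{conv}) proves (\ref{high-upper}).

{\bf The achievability part for $\cD_\infty$.} Take $S(\theta)=P^2/(2\pi\theta)^2$. By (\ref{closed}),
$$\Phi_\infty(\theta,S(\theta))=P+\log|1-e^{-P+2\pi\ii\theta}|^2-\log|1-e^{2\pi\ii\theta}|^2 .$$
Both logarithms integrate to zero, so $S$ is feasible. By Theorem~\ref{thm-main},
$$C_\infty(P,1)\ge\frac12\int\log S\,d\theta=\log(eP/\pi).$$

{\bf The achievability part for $\cD_*$.} We may assume $P\ge8$, since the bound is negative otherwise. Let $a=P/8$ and
$$\kappa(f)=\min\Big\{1,\ \frac1a+\frac{f^2}{a^2}\Big\},\qquad\sigma(f)=\frac P3\,\mathbf 1_{\{|f|<1/2\}} .$$
Then $\limsup\cE/T\le P/3+4a<P$.

Let $\Pi_0$ be the projection onto the $T$-dimensional span of the $e_f$ with $|f|<1/2$, and let $Q$ be the compression of $\Pi$ to this span. Applying $\Pi_0$ to the observation that defines $J(\Delta)$ produces a signal with covariance $(P/3)Q^2$ in noise with covariance $\Pi_0\Pi K\Pi\Pi_0$. By data processing and Hadamard's inequality,
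\begin{equation}\label{split}
J(\Delta)\ge\frac T2\log\frac P3+\log\det Q-\frac12\sum_{|f|<1/2}\log\langle\Pi e_f,K\Pi e_f\rangle .
\end{equation}

Wirtinger's inequality on each interval of $\Delta$ gives $\|v-\Pi v\|^2\le\pi^{-2}\|v'\|^2$ for smooth $v$. Therefore $Q\ge\mathrm{diag}(1-4f^2)$. The midpoint rule overestimates the integral of a concave function, so
$$\log\det Q\ge T\int_{-1/2}^{1/2}\log(1-4x^2)\,dx=T(\log4-2).$$

Now let $g=\Pi e_f$ with $|f|<1/2$, extended by $g(t+T)=-g(t)$. Then $|g|\le T^{-1/2}$. Averaging over intervals does not increase total variation. So the variation of $g$ over one period, including the jump at the end, is at most $\pi T^{1/2}+2T^{-1/2}\le5T^{1/2}$. Hence
$$\|g(\cdot+s)-g\|^2\le2T^{-1/2}\cdot5T^{1/2}|s|=10|s|\qquad\text{for all }s\in\R .$$
For every frequency $x$,
$$\kappa(x)\le\frac1a+\frac{2x^2}{x^2+a^2}=\frac1a+\int_\R\pi a\,e^{-2\pi a|s|}\,|e^{2\pi\ii xs}-1|^2ds .$$
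By Parseval's identity,
$$\langle g,Kg\rangle\le\frac1a+\int_\R\pi a\,e^{-2\pi a|s|}\,10|s|\,ds=\frac1a+\frac5{\pi a}\le\frac{24}P .$$
Substituting these bounds in (\ref{split}) gives
$$\frac{J(\Delta)}T\ge\frac12\log\frac{P^2}{72}+\log4-2>\log P-3 ,$$
and Lemma~\ref{lem-code} completes the proof. \qed

\end{document}
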